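\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Two Neurons Separate Robustness from Regularization:\\ A Short Proof Beyond the Linear Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For linear models, adversarial training can be rewritten as a cheap regularized problem. Robin, Pinot and Chevaleyre recently showed that this fails for two-layer networks: no data-independent or loss-modulated regularizer is equivalent to the adversarial gap on all distributions. We give a short proof of their result, which evaluates two networks at two inputs and never differentiates with respect to the weights. It needs no convexity or continuity of the regularizer, and rejects every penalty computed from the weights, the label and the clean logits of each sample. It also applies at every fixed attack radius, and to fully connected networks of any depth. Finally, for two-layer networks with an arbitrary differentiable activation, the same example shows that the linearized gap has such a rewriting exactly when the activation is affine.
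\end{abstract}

\section{Introduction}

A classifier with small average loss can still be fooled by slight changes of its input \citep{szegedy2014,goodfellow2015}. Given a loss $\mathcal{L}$, a data distribution $\D$ and a norm $\lVert\cdot\rVert$ on inputs, adversarial training \citep{madry2018} therefore replaces the risk $\mathcal{R}$ by the adversarial risk $\mathcal{R}_\delta$ of radius $\delta>0$, where
\[
\mathcal{R}(\D;\theta):=\E_{(x,y)\sim\D}\bigl[\mathcal{L}(\theta,x,y)\bigr],
\qquad
\mathcal{R}_\delta(\D;\theta):=\E_{(x,y)\sim\D}\Bigl[\,\sup_{\lVert\tau\rVert\le\delta}\mathcal{L}(\theta,x+\tau,y)\Bigr].
\]
The inner maximization is expensive. One would like a cheap expression for the \emph{adversarial gap} $\mathcal{A}_\delta$, or at least for its first-order coefficient in $\delta$, the \emph{linearized gap} $A$ \citep[see][]{simongabriel2019}:
\[
\mathcal{A}_\delta(\D;\theta):=\mathcal{R}_\delta(\D;\theta)-\mathcal{R}(\D;\theta),
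\qquad
A(\D;\theta):=\E_{(x,y)\sim\D}\bigl[\lVert\partial_x\mathcal{L}(\theta,x,y)\rVert_*\bigr].
\]

\medskip\noindent
\textbf{Rewriting in the linear case.}
For a binary linear classifier with a non-increasing margin loss $L$, the worst-case loss equals $L(y\langle x,\theta\rangle-\delta\lVert\theta\rVert_*)$; see \citet{goodfellow2015} and \citet{ribeiro2023}. The input enters this formula only through the prediction $\langle x,\theta\rangle$, so no attack has to be computed.

\medskip\noindent
\textbf{What is known for two layers?}
\citet{robin2026} study the networks
\[
f(\theta,x)=\sum_{i\in[m]}a_i\,\sigma(w_i\cdot x)\in\R^K,
\qquad \theta=(w,a)\in\Theta=\R^{m\times d}\times\R^{m\times K},
\]
where $\sigma$ is a smoothed ReLU. The loss is $\mathcal{L}(\theta,x,y)=\ell(y,f(\theta,x))$, with the cross-entropy $\ell(y,z)=-z_y+\log\sum_{i\in[K]}\exp(z_i)$. They consider three classes of candidates, called separable, data-independent and loss-modulated:
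\begin{align}
\Omega(w,a)&=\psi(w)+\textstyle\sum_{i\in[m]}\varphi_i(a_i), &&m\ge3, \tag{C1}\label{C1}\\
\Omega&:\Theta\to\R\ \text{ arbitrary}, &&m,d\ge3, \tag{C2}\label{C2}\\
\Omega(\D;\theta)&=\E_{(x,y)\sim\D}\bigl[\phi\bigl(\partial_z\ell(y,f(\theta,x))\cdot H(\theta)\bigr)\bigr], &&m,d\ge3. \tag{C3}\label{C3}
\end{align}
Here $\psi$, $\varphi_i$, $H:\Theta\to\R^{K\times h}$ and $\phi:\R^h\to\R$ are continuous and almost everywhere differentiable, and $\phi$ is convex. Their Propositions 3.2, 4.2 and 4.3 state that, in the dimensions indicated, each candidate fails for some $\D$ to be an increasing affine function of $A(\D;\cdot)$.

Each class has its own proof, and the main case is \eqref{C3}. There, the authors differentiate the candidate and the gap with respect to the weights, and show that the two gradients are not aligned. This takes a lemma isolating neurons, a label selected by Jensen's inequality, the Hessian of the cross-entropy, Euler's identity for the dual norm, and a sign estimate based on the convexity of $\phi$. We know of no other proof.

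\medskip\noindent
\textbf{Our contributions.}
We obtain all three statements from one argument, which uses none of these steps (Section~\ref{sec:main}). We exhibit a network with two neurons whose logits vanish at two inputs, and which can be attacked at one of them but not at the other. A candidate must compare this network with the zero network in the same way at both inputs, and so it is wrong at one of them. The argument covers a larger class of candidates, needs only $m,d\ge2$, and treats $A$ and $\mathcal{A}_\delta$ together. Section~\ref{sec:general} carries the example over to deep networks, for which \citet{robin2026} give only experimental evidence, and to other activations.

Several ingredients come from \citet{robin2026}: comparing minimizers, cancelling opposite output weights, and switching neurons off. Their treatment of \eqref{C3} also uses two inputs with equal logits, and the fact that the zero function minimizes the gap. That the values of a classifier on a hyperplane leave its normal derivative free was used by \citet{anders2020} to manipulate explanations. What we add is a choice of equal-logit inputs for which \emph{exactly one gap is zero}. This is what makes the comparison of gradients unnecessary.

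\medskip\noindent
\textbf{Notations.}
Indices run over $[n]=\{0,\dots,n-1\}$. The canonical bases of $\R^d$ and $\R^K$ are $(e_i)_{i\in[d]}$ and $(\one_y)_{y\in[K]}$. The dual norm of $\lVert\cdot\rVert$ is $\lVert\cdot\rVert_*$, and $\{(x,y)\}$ denotes the Dirac distribution at $(x,y)$.

\section{Preliminaries}\label{sec:prelim}

We keep the setting of \citet{robin2026}. The attack norm on $\R^d$ is arbitrary. There are $K\ge2$ classes, since for $K=1$ the loss is identically zero. The activation $\sigma:\R\to\R$ is differentiable, and for some $\varepsilon>0$ it satisfies
\begin{equation}\label{eq:relu}
\sigma(u)=\max(0,u)\quad\text{whenever }\lvert u\rvert>\varepsilon.
\end{equation}
Two functions on $\Theta$ are \emph{equivalent}, written $\Omega_1\sim_P\Omega_2$, if $\Omega_2=\lambda\,\Omega_1+c$ for some $\lambda>0$ and $c\in\R$.\footnote{The original definition is restricted to continuous, almost everywhere differentiable functions. Dropping this restriction can only strengthen a statement of non-equivalence.} When we compare a candidate with a gap, $\lambda$ and $c$ may depend on $\D$. Equivalent functions clearly have the same minimizers.

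\medskip\noindent
\textbf{Minimizers of the gap.}
Fix any $\delta>0$, and let $\Gamma$ stand for either $A$ or $\mathcal{A}_\delta$. In both cases $\Gamma\ge0$. Moreover $\Gamma(\D;0)=0$, because $f(0,\cdot)=0$. Hence the minimizers of $\Gamma(\D;\cdot)$ are its zeros, and $\theta=0$ is one of them.

\medskip\noindent
\textbf{One class for all candidates.}
We call a candidate \emph{logit-dependent} if, for some function $G:\Theta\times[K]\times\R^K\to\R$,
\begin{equation}\tag{C4}\label{C4}
\Omega(\D;\theta)=\E_{(x,y)\sim\D}\bigl[G(\theta,y,f(\theta,x))\bigr].
\end{equation}
We only use Dirac distributions, so $G$ needs no regularity, and it may depend on $\delta$. The choice $G(\theta,y,z)=\Omega(\theta)$ gives \eqref{C1} and \eqref{C2}. The choice $G(\theta,y,z)=\phi(\partial_z\ell(y,z)\cdot H(\theta))$ gives \eqref{C3}. The class also contains per-sample penalties on the norm of the logits, proposed by \citet{kannan2018} and found empirically not to provide robustness by \citet{mosbach2018}.

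\section{Rejecting regularizers with two neurons}\label{sec:main}

The following proposition is our main result. Case (a) contains the rejection of \eqref{C3}, and case (b) contains those of \eqref{C1} and \eqref{C2}.

\begin{proposition}[No candidate has the minimizers of the gap]\label{prop:main}
Let $\Gamma$ be $A$ or $\mathcal{A}_\delta$. Assume that either
\begin{itemize}
\item[\textup{(a)}] $\Omega$ is logit-dependent and $m,d\ge2$, or
\item[\textup{(b)}] $\Omega$ is data-independent and $m,d\ge1$.
\end{itemize}
Then $\argmin_\Theta\Omega(\D;\cdot)\neq\argmin_\Theta\Gamma(\D;\cdot)$ for some Dirac distribution $\D$. In particular, $\Omega(\D;\cdot)\not\sim_P\Gamma(\D;\cdot)$.
\end{proposition}

The idea is that $\sigma(x_1)-\sigma(x_0)$ vanishes at the two ends of the diagonal for different reasons. At the negative end both neurons are off, and an attack changes nothing. At the positive end both are on and cancel each other, and an attack breaks the cancellation.

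\begin{proof}
(a) Fix a label $y$. Let $\theta^\star$ have $(w_0,a_0)=(e_0,-\one_y)$, $(w_1,a_1)=(e_1,\one_y)$ and all other weights zero, so that
\[
f(\theta^\star,x)=\bigl(\sigma(x_1)-\sigma(x_0)\bigr)\,\one_y .
\]
Take $t>\varepsilon+\max_{\lVert\tau\rVert\le\delta}\lVert\tau\rVert_\infty$, and set $x^\pm=\pm(t,\dots,t)$ and $\D^\pm=\{(x^\pm,y)\}$. By \eqref{eq:relu}, for $\lVert\tau\rVert\le\delta$,
\begin{equation}\label{eq:local}
f(\theta^\star,x^-+\tau)=0,
\qquad
f(\theta^\star,x^++\tau)=(\tau_1-\tau_0)\,\one_y .
\end{equation}
The function $g(s):=\ell(y,-s\one_y)=\log(1+(K-1)\exp(s))$ has a positive derivative. The loss of $\theta^\star$ is constant on the ball around $x^-$. On the ball around $x^+$ it equals $g(\tau_0-\tau_1)$, which has a positive derivative in $\tau_0$. For either choice of $\Gamma$, this gives
\begin{equation}\label{eq:gaps}
\Gamma(\D^-;\theta^\star)=0<\Gamma(\D^+;\theta^\star).
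\end{equation}
Thus both $0$ and $\theta^\star$ minimize $\Gamma(\D^-;\cdot)$, whereas $0$ minimizes $\Gamma(\D^+;\cdot)$ and $\theta^\star$ does not. If $\Omega$ had the same minimizers as $\Gamma$ for both distributions, we would get
\begin{equation}\label{eq:contradiction}
\Omega(\D^-;\theta^\star)-\Omega(\D^-;0)=0
\qquad\text{and}\qquad
\Omega(\D^+;\theta^\star)-\Omega(\D^+;0)>0 .
\end{equation}
But both networks have zero logits at $x^-$ and at $x^+$. So both differences equal $G(\theta^\star,y,0)-G(0,y,0)$, a contradiction.

(b) Keep only the first neuron, so that $f(\theta^\star,x)=-\sigma(x_0)\one_y$. The loss is now $g(0)$ on the ball around $x^-$ and $g(t+\tau_0)$ on the ball around $x^+$. Hence \eqref{eq:gaps} still holds, and matching minimizers would again give \eqref{eq:contradiction}. This is impossible, as both differences equal $\Omega(\theta^\star)-\Omega(0)$.
\end{proof}

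\section{Rejecting regularizers for more general architectures}\label{sec:general}

The proof of the three rejections is complete. We now reuse the example to go beyond their setting, first in depth and then in the choice of activation.

\subsection{Rejection at any depth}

A fully connected network with $N\ge1$ hidden layers computes $h^0=x$ and $h^{n}=\sigma(W^nh^{n-1}+b^n)$ for $1\le n\le N$, and outputs $f(\theta,x)=W^{N+1}h^N+b^{N+1}$. The parameter $\theta$ collects all weights and biases, and the biases may be omitted.

\begin{proposition}\label{prop:deep}
The conclusion of Proposition~\ref{prop:main} holds for every logit-dependent candidate on a fully connected network whose input dimension and hidden widths are all at least $2$.
\end{proposition}

It suffices to pass the first two coordinates through the layers.

\begin{proof}
Let $W^n_{0,0}=W^n_{1,1}=1$ for $1\le n\le N$, let the first two columns of $W^{N+1}$ be $-\one_y$ and $\one_y$, and set all other parameters to zero. This gives $f(\theta^\star,x)=(\rho(x_1)-\rho(x_0))\one_y$, where $\rho$ is the $N$-fold composition of $\sigma$. By \eqref{eq:relu}, $\rho$ is constant on $(-\infty,-\varepsilon)$ and is the identity on $(\varepsilon,\infty)$, so \eqref{eq:local} holds. The rest of the proof of case (a) uses only \eqref{eq:local} and $f(0,\cdot)=0$.
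\end{proof}

\subsection{Rejection for every non-affine activation}

We return to two layers and drop assumption \eqref{eq:relu}, so as to include activations such as softplus, GELU and $\tanh$.

\begin{proposition}\label{prop:activation}
Let $\sigma:\R\to\R$ be any differentiable function, and let $m,d\ge2$. There is a logit-dependent $\Omega$ with $\Omega(\D;\cdot)\sim_P A(\D;\cdot)$ for all Dirac distributions $\D$ if and only if $\sigma$ is affine.
\end{proposition}

Neurons may no longer switch off, but the two neurons of $\theta^\star$ still cancel on the diagonal. Rescaling the first layer then lets the gap read $\lvert\sigma'\rvert$ at any point, while the logits remain zero.

\begin{proof}
If $\sigma'$ is a constant $\beta$, then $\partial_xf(\theta,x)=\beta\sum_i a_iw_i^T$ does not depend on $x$. By the chain rule, $A$ itself has the form \eqref{C3}, with this matrix as $H(\theta)$ and with $\phi=\lVert\cdot\rVert_*$.

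Conversely, suppose that $\Omega$ exists. For $s\in\R$, let $\theta_s$ be the two-neuron parameter $\theta^\star$ with its first layer multiplied by $s$. Then $\mathcal{L}(\theta_s,x,y)=g(\sigma(sx_0)-\sigma(sx_1))$. For $t\in\{0,1\}$ and $\D_t=\{((t,\dots,t),y)\}$, we get
\[
\Omega(\D_t;\theta_s)=G(\theta_s,y,0),
\qquad
A(\D_t;\theta_s)=g'(0)\,\lVert e_0-e_1\rVert_*\,\lvert s\,\sigma'(st)\rvert .
\]
The first expression does not depend on $t$. The two equivalences therefore give $\lambda>0$ and $c\in\R$ such that $\lvert s\,\sigma'(s)\rvert=\lambda\lvert s\,\sigma'(0)\rvert+c$ for all $s$. Taking $s=0$ yields $c=0$. Thus $\lvert\sigma'\rvert$ is constant on $\R\setminus\{0\}$, and $\sigma'$ takes at most three values. A derivative has the intermediate value property (Darboux's theorem), so $\sigma'$ is constant.
\end{proof}

\section{Limits of the Obstruction}

The weights and the clean logits do not reveal whether a network can be attacked at a given input. This fact alone accounts for the rejection of \eqref{C1}, \eqref{C2} and \eqref{C3}. We close with two comments on its scope.

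\medskip\noindent
\textbf{Shrinking the example: fewer distributions or neurons.}
No single distribution $\D$ rejects all candidates, since $\theta\mapsto\Gamma(\D;\theta)$ is itself a data-independent candidate. Nor can case (a) of Proposition~\ref{prop:main} be extended to $m=1$. Indeed, take $\sigma(u)=(u+\varepsilon)^2/(4\varepsilon)$ on $[-\varepsilon,\varepsilon]$ and ReLU elsewhere, so that $\sigma'=\min(1,\sqrt{\sigma/\varepsilon})$. With one neuron and $a_0\ne0$, we have $\sigma(w_0\cdot x)=\lVert f(\theta,x)\rVert_2/\lVert a_0\rVert_2$. So $\theta$ and the logits determine $\partial_xf=\sigma'(w_0\cdot x)\,a_0w_0^T$, as they trivially do when $a_0=0$. In this case $A$ is logit-dependent.

\medskip\noindent
\textbf{Escaping the example: looking past the logits.}
Like the results of \citet{robin2026}, ours concern rewritings of the gap that are valid for all weights and all distributions. They do not exclude that a simple penalty trains a robust model on a given dataset. They also leave out penalties that use more than the logits, such as input Jacobians \citep{roth2020} or hidden activations \citep{johnson2026}. Either quantity distinguishes $x^+$ from $x^-$ under $\theta^\star$, which any exact rewriting has to do.

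\end{document}
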